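# The exact comfort–safety frontier of quarter-car suspensions under weak random road excitation, and approximation-free control that approaches it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear suspension controllers aim to reduce body acceleration while respecting hard limits on stroke and tyre load. This paper determines how well any causal controller can do so, for a quarter car with an undamped tyre and white-noise road velocity of intensity $\sigma^2\to0$. The state is measured, no actuator limit is prescribed, the wheel is no heavier than the body, and the static tyre deflection is at most one third of the mass-weighted stroke. In this setting, an RMS acceleration $A\sigma^2$ and a mean safe running time $\exp(E/\sigma^2)$, with $E>0$, can be achieved together if and only if $A\ge K/R$ and $E\le S(K/A)$. Here $R$ is the static tyre deflection, $K$ is an explicit multiple of the first zero of the Bessel function $J_0$, and $S$ is an explicit function. Every interior pair is achieved by an approximation-free controller that does not know the spring and damper forces and whose force is bounded uniformly in small $\sigma$. Linear time-invariant laws with a positive safety exponent have RMS acceleration of order at least $\sigma$, and reach at most 57% of the optimal exponent.

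## I. Introduction

A vehicle suspension has to isolate the body from the road, stay within its stroke, and keep the dynamic tyre load below the static load. When all three goals are measured by mean squares, their conflict is well understood. The optimal controller on a Gaussian road is linear, and its trade-off curves are the standard benchmark [2], [3]. The invariance relations behind these curves were studied in Refs. [4], [5]. In Ref. [6], the mean power absorbed from a Brownian road was shown to be independent of the suspension.

However, stroke and tyre load are subject to hard limits, and this has motivated many nonlinear designs. Nonlinear and adaptive linear-quadratic controllers were compared in Ref. [7]. In Ref. [8], the suspension was made soft near equilibrium and stiff near the stroke limit. Funnel control [9] and approximation-free prescribed performance control [10] enforce error bounds without a model of the nonlinearity. A bioinspired linkage was used as a nonlinear reference model in Ref. [11]. Hu, Wen, Yin, Tan and Pan [1] combined the last two ideas and reported improved comfort on a random road. They left the singularity of the barrier and the optimal choice of parameters for future work. Such comparisons between particular controllers do not tell how much nonlinearity can gain, or which reference model ought to be tracked.

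Stochastic control provides tools for each objective separately. Linear control of mean exit times was developed in Ref. [12], and nonlinear escape control was related to differential games in Ref. [13]. The energy needed to confine a directly actuated Brownian motion is governed by a principal eigenvalue [14]; see Ref. [15] for the interval and Ref. [16] for the Bessel feedback on a disc. Stochastic averaging has been combined with optimal control of oscillators [17], and occupation measures give lower bounds in tracking problems [18]. These ideas are used below. The quarter car differs in that one force acts on two masses, the noise is unmatched, and the two constraints cannot be maintained forever. We know of no earlier determination of its comfort–safety frontier over all causal controllers.

The contributions are as follows, all for vanishing road intensity and under the assumptions of Section II. Firstly, this frontier is found explicitly (Theorem 1). The bound applies to adaptive, fuzzy, neural and predictive controllers alike, provided that they have no road preview. Secondly, every interior point is achieved within the architecture of Ref. [1], by a new reference model and one prescribed performance loop. Thirdly, the benefit of nonlinearity is quantified. At a positive safety exponent, it lowers the RMS acceleration from order $\sigma$ to order $\sigma^2$. It also raises the best exponent by a factor of at least $4/27^{1/4}>1.75$ (Theorem 2). No fixed damped spring law, including the bioinspired one, gives the order $\sigma^2$ (Proposition 1).

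Section II formulates the problem. Section III contains the design, the proofs and the comparisons. Section IV evaluates the frontier for one vehicle, and Section V concludes.

## II. Problem formulation

Let $z_s,z_u,z_r$ be the displacements of the body, the wheel and the road. Write $z=z_s-z_u$ for the stroke and $p=z_u-z_r$ for the tyre deflection. The vehicle starts at rest at the origin and obeys

$$m_s\ddot z_s=u-F(z,\dot z),\qquad m_u\ddot z_u=-u+F(z,\dot z)-k_tp. \tag{1}$$

Here $u$ is the control force and $F$ is the sum of the spring and damper forces. With $M=m_s+m_u$, the safety constraints are

$$|z|<L,\qquad |p|<R:=Mg/k_t. \tag{2}$$

Define

$$\mu=\frac{m_s}{M},\quad \nu=\frac{m_u}{M},\quad \kappa=\frac{m_s}{m_u},\quad \omega=\sqrt{\frac{k_t}{m_u}},\quad \ell=\mu L,\quad D=\ell+R.$$

**Assumption 1.** The function $F$ is locally Lipschitz and unknown. The other parameters are known. The state and the current road height are measured, and no limit on $u$ is prescribed.

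**Assumption 2.** The road is $z_r=\sigma W$, where $W$ is a standard Brownian motion.

**Assumption 3.** The parameters satisfy $m_u\le m_s$ and $R\le\ell/3$.

Assumption 2 is the random road of Ref. [1] without its small low-frequency cutoff. The intensity $\sigma^2$ is proportional to the product of road roughness and vehicle speed. Tyre damping is omitted, as is usual for this road, because it would put white noise into the tyre load.

Put $h=z_s-z_r$, $v_s=\dot z_s$, $v_u=\dot z_u$ and $a=\ddot z_s$. The wheel is described by $\zeta=p+iv_u/\omega$, and the state $X=(h,v_s,\zeta)$ satisfies

$$dh=v_s\,dt-\sigma\,dW,\qquad \dot v_s=a,\qquad d\zeta=-i\Big(\omega\zeta+\frac{\kappa}{\omega}a\Big)dt-\sigma\,dW. \tag{3}$$

The centre of mass has relative position $x=\mu h+\nu p=p+\mu z$ and velocity $v=\mu v_s+\nu v_u$. As in Ref. [4], its motion does not involve the suspension force:

$$dx=v\,dt-\sigma\,dW,\qquad \dot v=-gp/R. \tag{4}$$

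The constraints (2) read $|p|<R$ and $|x-p|<\ell$. They imply $|x|<D$ and $|\dot v|<g$.

**Definition 1.** A *run* consists of a stopping time $\tau$ with $\mathbb E\tau>0$ and a progressively measurable acceleration $a$, locally square integrable on $[0,\tau)$, such that (2) holds for $t<\tau$. The filtration is any one for which $W$ is a Brownian motion. The RMS acceleration of the run is

$$J=\Big(\frac{1}{\mathbb E\tau}\,\mathbb E\int_0^\tau a^2\,dt\Big)^{1/2}.$$

Every causal controller defines a run, with $\tau$ the time of its first violation. Stopping earlier is also allowed. It is shown in (13) that $\mathbb E\tau$ is always finite.

**Definition 2.** A pair $(A,E)\in(0,\infty)^2$ is *achievable* if there are runs, one for each small $\sigma$, with

$$\limsup_{\sigma\to0}J/\sigma^2\le A,\qquad \liminf_{\sigma\to0}\sigma^2\ln\mathbb E\tau\ge E. \tag{5}$$

We call $E$ a safety exponent.

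Let $j_0=2.4048\ldots$ be the first positive zero of $J_0$. For $0\le r\le R$, define

$$K=\frac{j_0\,\omega}{\sqrt2\,\kappa},\qquad S(r)=\min_{t>0}\frac{\big(D+\tfrac12gt^2-\nu r\sqrt{1+\omega^2t^2}\big)^2}{2t}. \tag{6}$$

Since $\nu R\omega=\sqrt{\nu gR}$, the bracket in (6) is at least $D-\frac32\nu R>0$. Thus $S$ is positive, continuous and strictly decreasing, and

$$S(0)=\tfrac{4\sqrt6}{9}\sqrt{gD^3}.$$

## III. Approximation-free controller design and analysis

Two known results are needed. Throughout, $C$ denotes constants independent of $\sigma$, and $Q$ is the upper tail of the standard normal distribution.

**Lemma 1** (Talagrand [19]). Let $P_0$ be a Gaussian law on $\mathbb R^d$ with covariance $sI$. For every law $P_1$ with finite relative entropy $\mathrm{KL}(P_1\|P_0)$, there is a coupling $(Z_0,Z_1)$ of $P_0$ and $P_1$ with $\mathbb E|Z_0-Z_1|^2\le2s\,\mathrm{KL}(P_1\|P_0)$.

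**Lemma 2** (viability theorem [20, Ch. 3]). Let $\Omega\subset\mathbb R^d$ be locally compact, and let $\mathcal V$ be an upper semicontinuous map on $\Omega$ with nonempty compact convex values. Suppose that $\mathcal V(y)$ meets the contingent cone of $\Omega$ at every $y\in\Omega$. Then, from each point of $\Omega$, some solution of $\dot y\in\mathcal V(y)$ stays in $\Omega$ for a positive time.

### A. Performance function for the wheel

For $r>0$, put $\lambda=j_0^2/r^2$ and

$$f(\zeta)=-\ln J_0(j_0|\zeta|/r)\quad(|\zeta|<r),\qquad f(\zeta)=+\infty\quad(|\zeta|\ge r).$$

The product formula for $J_0$ writes $f$ as a sum of barriers $-\ln(1-c|\zeta|^2)$ with $c>0$. Hence $f$ is nonnegative and convex. Bessel's equation gives $\nabla^2f=\lambda+|\nabla f|^2$ in the disc, where $\nabla^2$ is the Laplacian.

Let $\Theta=2\pi/\omega$ be the wheel-hop period and let $s=\sigma^2\Theta/2$. Define

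$$\hat f(\zeta)=\min_{\zeta'}\Big\{f(\zeta')+\frac{|\zeta'-\zeta|^2}{2s}\Big\},$$

and let $\Pi(\zeta)$ be the minimizer. This proximal map is defined and 1-Lipschitz on the whole plane, so it has no singularity at the barrier.

**Lemma 3.** If $G\sim\mathcal N(0,sI_2)$ and $|\zeta|<r$, then $\mathbb E\hat f(\zeta+G)\le f(\zeta)+\lambda s/2$.

*Proof.* Let $P_0$ be the law of $\zeta+G$. Put $Z=\int \mathrm e^{-f}dP_0$ and $dP_1=Z^{-1}\mathrm e^{-f}dP_0$. The coupling of Lemma 1 gives the familiar dual inequality (cf. [21])

$$\int\hat f\,dP_0\le\int f\,dP_1+\mathrm{KL}(P_1\|P_0)=-\ln Z.$$

The function $\mathrm e^{-f}$ is a Dirichlet eigenfunction of the disc with eigenvalue $\lambda$. Comparison with Brownian motion killed at the boundary therefore gives $Z\ge \mathrm e^{-\lambda s/2}\mathrm e^{-f(\zeta)}$. ∎

### B. Proposed theorem and proof

Fix $0<r<R$ and $0<E<S(r)$. Choose $r'\in(r,R)$ and $\gamma<1$ such that $r<\gamma r'$ and $E<\gamma^2S(r')$. Write

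$$\mathcal E_r=\{(x,v):x^2+v^2/\omega^2\le\nu^2r^2\}.$$

Choose a compact neighbourhood $\mathcal K$ of $\{h=v_s=0,\ |\zeta|\le r\}$ so small that, on $\mathcal K$,

$$(x,v)\in\mathcal E_{\gamma r'},\qquad |p|\le\gamma R,\qquad |x-p|\le\gamma\ell.$$

The reference model is a copy of (3), driven by the measured road and started at zero. It alternates between the two modes in Steps 1 and 2. Step 3 makes the vehicle follow it.

**Step 1 (cruise).** Divide the time from the start of the mode into periods $n=0,1,\ldots$ of length $\Theta$. The mode ends as soon as the road has moved by $\sigma^{0.9}$ since the beginning of the current period.

In period 0, apply the minimum-energy input that would steer the controllable system (3) to zero on a flat road. For $n\ge1$, let $(h_n,v_{s,n},\zeta_n)$ be the state at the beginning of period $n$. With $t$ measured from that instant and $\varepsilon=\sigma^{3/4}$, apply

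$$a(t)=b_n+\operatorname{Re}\Big(\frac{2i\omega}{\kappa\Theta}\,\xi_n\mathrm e^{-i\omega t}\Big),\qquad \xi_n=\Pi(\zeta_n)-\zeta_n, \tag{7}$$

$$\Theta^2b_n=-\varepsilon^2\big(h_n-\tfrac12\Theta v_{s,n}\big)-2\varepsilon\Theta v_{s,n}. \tag{8}$$

If the mode starts with $|X|\le\eta$, the state is $O(\eta+\sigma^{0.9})$ during period 0. Fix $\eta>0$ so that this keeps it in $\mathcal K$ for small $\sigma$.

**Step 2 (recovery).** When cruise ends, apply the law in the following lemma, which is constructed in Section III-C. If it succeeds, return to Step 1. The time $\tau$ is the first time at which it aborts.

**Lemma 4.** There is a causal law for (3) that, from any state in $\mathcal K$, either succeeds or aborts within a fixed time. Until then,

$$|a|+|X|\le C,\qquad |p|\le\tfrac{1+\gamma}{2}R,\qquad |z|\le\tfrac{1+\gamma}{2}L.$$

Success takes at least one unit of time and leaves $|X|\le\eta$. The probability of aborting is at most $\exp(-(E+o(1))/\sigma^2)$, uniformly on $\mathcal K$.

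**Step 3 (approximation-free tracking).** Mark the reference variables by a circle. For arbitrary fixed gains $k_1,k_2>0$, set

$$e=(v_s-v_s^\circ)+k_1(z-z^\circ),\qquad u=-k_2\ln\frac{\rho+e}{\rho-e},\qquad \rho=\sigma^5. \tag{9}$$

This is the prescribed performance law of Refs. [1], [10], applied to a single error.

**Theorem 1.** Under Assumptions 1–3, a pair $(A,E)\in(0,\infty)^2$ is achievable if and only if

$$A\ge K/R\qquad\text{and}\qquad E\le S(K/A). \tag{10}$$

If both inequalities are strict, Steps 1–3 with $r=K/A$ achieve it. This controller does not depend on $F$, and $|u|\le C$ on $[0,\tau)$ for all small $\sigma$. The necessity of (10) does not use the condition $R\le\ell/3$.

*Proof.* Phase A proves necessity. Phase B analyses cruise, and Phase C analyses the complete closed loop.

**Phase A.** Consider any run, and fix $t>0$ and $m\in\mathbb R$. Suppose that $t'<\tau$ and $x(t')+tv(t')\ge m$. If

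$$z_r(t')-z_r(t'+t)\ge D+\tfrac12gt^2-m,$$

then $\tau\le t'+t$. Otherwise, (4) and $\dot v>-g$ would give $x(t'+t)\ge D$ before time $\tau$. This road increment is independent of the past, so

$$Q\Big(\frac{D+gt^2/2-m}{\sigma\sqrt t}\Big)\,\mathbb P\big(t'<\tau,\ x(t')+tv(t')\ge m\big)\le\mathbb P(t'<\tau\le t'+t). \tag{11}$$

The integral of the right side over $t'\ge0$ is at most $t$. Together with the mirrored argument, this yields

$$\mathbb E\int_0^\tau\mathbf 1\{\pm(x+tv)\ge m\}\,dt'\le t\Big/Q\Big(\frac{D+gt^2/2-m}{\sigma\sqrt t}\Big). \tag{12}$$

In particular, taking $m=0$ and $t=t_0=\sqrt{2D/(3g)}$ gives, for every $\sigma$,

$$\mathbb E\tau\le 2t_0\big/Q\big(\sqrt{2S(0)}/\sigma\big). \tag{13}$$

Now assume (5). Write $\langle Y\rangle=\mathbb E\int_0^\tau Y\,dt/\mathbb E\tau$, and let $\pi_\sigma$ be the law of $X$ under this average. The variable $h=z+p$ is bounded before $\tau$. Itô's formula for $h\tanh v_s$ gives

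$$\langle v_s\tanh v_s\rangle\le CJ+C/\mathbb E\tau\to0,$$

and hence $\langle|v_s|\rangle\to0$. By (12), the $\pi_\sigma$-measure of $\{|x+tv|\ge m\}$ tends to zero whenever $m>D+gt^2/2-\sqrt{2Et}$.

Therefore a subsequence of $\pi_\sigma$ converges weakly to a compactly supported law $\pi$. On its support, $v_s=0$, $|p|\le R$, $|z|\le L$, and

$$|x+tv|\le D+\tfrac12gt^2-\sqrt{2Et}\qquad\text{for all }t>0. \tag{14}$$

Write $\zeta=\zeta^{(1)}+i\zeta^{(2)}$, with partial derivatives $\partial_1,\partial_2$. For a smooth compactly supported $\phi(h,\zeta)$, Itô's formula gives

$$\Big\langle v_s\partial_h\phi+\omega(\zeta^{(2)}\partial_1-\zeta^{(1)}\partial_2)\phi-\frac\kappa\omega a\,\partial_2\phi+\frac{\sigma^2}2(\partial_h+\partial_1)^2\phi\Big\rangle=O\Big(\frac1{\mathbb E\tau}\Big). \tag{15}$$

Only the second term survives in the limit. Thus $\pi$ is invariant under rotations of $\zeta$ with $h$ fixed.

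Let $r_*$ be the maximum of $|\zeta|$ on the support. The support contains a whole circle $|\zeta|=r_*$ with fixed $h$, so $r_*\le R$. On this circle, the maximum of $|x+tv|$ is $\mu|h|+\nu r_*\sqrt{1+\omega^2t^2}$. It follows from (14) that

$$E\le S(r_*).$$

Next take any $r>r_*$ and the corresponding function $f$. Choose a smooth, radial, compactly supported $\phi(\zeta)$ that equals $f$ near the disc $|\zeta|\le r_*$. It may be used in (15) because $h$ is bounded. The first two terms now vanish. Divide by $\sigma^2$, apply the Cauchy–Schwarz inequality, and pass to the limit. With $I=\int|\nabla f|^2d\pi$, rotation invariance gives

$$\frac{\lambda+I}{4}\le\frac\kappa\omega A\sqrt{\frac I2}.$$

This forces $I>0$. Since $\lambda+I\ge2\sqrt{\lambda I}$, it also gives $A\ge K/r$. Letting $r\downarrow r_*$ shows that $r_*\ge K/A$. As $r_*\le R$ and $S$ is decreasing, (10) follows.

**Phase B.** Consider one cruise mode of the reference, starting with $|X|\le\eta$. Let $N$ be the number of periods begun. It is geometric and depends only on the road increments. The reflection principle gives

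$$\mathbb EN\ge\tfrac12\exp\big(\sigma^{-0.2}/(2\Theta)\big). \tag{16}$$

Put $\zeta_0^+=\xi_0=0$, and $\zeta_n^+=\Pi(\zeta_n)$ for $n\ge1$. Let $\delta_n$ be the road increment over period $n$. Integrating (3) over a full period gives

$$\zeta_{n+1}=\zeta_n^++G_n,\qquad G_n=-\sigma\int_0^\Theta \mathrm e^{i\omega t}\,dW\sim\mathcal N(0,sI_2), \tag{17}$$

where the integral uses the increments of $W$ in that period. For the body, put $Y_0=0$ and $Y_n=(h_n-\Theta v_{s,n}/2,\ \Theta v_{s,n}/\varepsilon)^T$ for $n\ge1$. Then

$$Y_{n+1}=\begin{pmatrix}1&\varepsilon\\-\varepsilon&1-2\varepsilon\end{pmatrix}Y_n+\begin{pmatrix}\frac2\kappa\operatorname{Re}\xi_n-\delta_n\\0\end{pmatrix}. \tag{18}$$

The matrix is $(1-\varepsilon)I_2$ plus $\varepsilon$ times a fixed nilpotent matrix. Its $n$th power therefore has norm at most $C\mathrm e^{-\varepsilon n/2}$.

We first bound the state. In each completed period, integration by parts gives $|G_n|\le C\sigma^{0.9}$. Hence $\zeta_{n+1}$ is within $C\sigma^{0.9}$ of a point of modulus at most $r-\sigma$, where $f\le C\ln(1/\sigma)$. Comparing that point with the minimizer gives

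$$|\xi_{n+1}|^2\le C\sigma^{1.8}+C\sigma^2\ln(1/\sigma)\le C\sigma^{1.8}.$$

By (18), $|Y_n|\le C\sigma^{0.9}/\varepsilon=C\sigma^{0.15}$. After period 0 we therefore have $|h|+|v_s|=o(1)$ and $|\zeta|\le r+o(1)$, also between sampling instants. Thus the state stays in $\mathcal K$ throughout cruise.

We next bound the cost. The event $\{N>n\}$ is determined before period $n$, and $\hat f\ge0$. By Lemma 3 and (17),

$$\mathbb E\Big[\mathbf 1_{N>n+1}\Big(\frac{|\xi_{n+1}|^2}{2s}+f(\zeta_{n+1}^+)\Big)\Big]\le\mathbb E\Big[\mathbf 1_{N>n}\Big(f(\zeta_n^+)+\frac{\lambda s}2\Big)\Big].$$

Summing, with $f\ge0$ and $f(0)=0$, gives

$$\mathbb E\sum_{n<N}|\xi_n|^2\le\lambda s^2\,\mathbb EN. \tag{19}$$

By (8) and (18), $b_n$ is a convolution of the earlier values $\frac2\kappa\operatorname{Re}\xi_j-\delta_j$. Its kernel has $\ell^1$ norm $O(\varepsilon)$ and squared $\ell^2$ norm $O(\varepsilon^3)$. The part due to $\xi$ is bounded by Young's inequality and (19). Conditionally on $N>n$, the variables $\delta_0,\ldots,\delta_{n-1}$ are independent and symmetric, with variance $O(\sigma^2)$. Hence

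$$\mathbb E\sum_{1\le n<N}b_n^2\le C(\varepsilon^2\sigma^4+\varepsilon^3\sigma^2)\,\mathbb EN=o(\sigma^4)\,\mathbb EN.$$

A full period of (7) costs $\int a^2dt=\Theta b_n^2+2\omega^2|\xi_n|^2/(\kappa^2\Theta)$. Period 0 costs $O(1)$, which is negligible by (16). Consequently,

$$\mathbb E\int_{\rm cruise}a^2\,dt\le\Big(\frac{K^2}{r^2}+o(1)\Big)\sigma^4\,\Theta\,\mathbb EN. \tag{20}$$

**Phase C.** A cycle consists of one cruise and one recovery. By Phase B and Lemma 4, each mode ends in a state from which the next can start, unless it aborts. Before $\tau$, the reference state and acceleration are bounded, and (2) holds for the reference with a fixed margin.

Let $N_c$ be the number of cycles begun. Conditioning at the start of each mode gives

$$\mathbb EN_c\ge \mathrm e^{(E+o(1))/\sigma^2},\qquad \mathbb E\tau\ge\Theta(\mathbb EN-1)\,\mathbb EN_c. \tag{21}$$

Both expectations are finite by (13). Each recovery costs at most $C$, so (16), (20) and (21) imply

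$$\mathbb E\int_0^\tau(a^\circ)^2dt\le\Big(\frac{K^2}{r^2}+o(1)\Big)\sigma^4\,\mathbb E\tau. \tag{22}$$

It remains to transfer these estimates to the vehicle. Let a tilde denote the difference between vehicle and reference, and put $\tilde P=m_s\tilde v_s+m_u\tilde v_u$. The road cancels, leaving

$$\dot{\tilde z}_s=e-k_1\tilde z,\qquad m_u\dot{\tilde z}_u=\tilde P-m_s(e-k_1\tilde z),\qquad \dot{\tilde P}=-k_t\tilde z_u.$$

This linear system has characteristic polynomial $m_uq^3+Mk_1q^2+k_tq+k_tk_1$, which is Hurwitz because $M>m_u$. Thus $|\tilde X|\le C\rho$ as long as $|e|<\rho$. Moreover,

$$m_s\dot e=u+d,\qquad d=-F(z,\dot z)-m_sa^\circ+m_sk_1\dot{\tilde z},$$

and $|d|\le C_0$ for a constant independent of $\sigma$. Whenever $|u|>C_0$, we have $e\dot e<0$. Since $e(0)=0$, it follows that $|u|\le C_0$ and $|e|\le\rho\tanh(C_0/(2k_2))$. The solution therefore exists up to $\tau$, and it satisfies (2) for small $\sigma$.

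Multiply the error equation by $\dot e$ and integrate. The integral $\int_0^\tau u\dot e\,dt=\int_0^{e(\tau)}u\,de$ is nonpositive, so

$$m_s\int_0^\tau\dot e^2\,dt\le\int_0^\tau d\,\dot e\,dt.$$

On each cruise period, $d$ is bounded and Lipschitz in time, uniformly in $\sigma$. Indeed, $a^\circ$ has these properties, and the accelerations of all four masses are bounded. Integration by parts bounds the contribution of the period by $C\rho$. Each recovery contributes at most $C$. Since $a-a^\circ=\dot e-k_1\dot{\tilde z}$,

$$\mathbb E\int_0^\tau(a-a^\circ)^2dt\le C(\rho\,\mathbb EN+1)\,\mathbb EN_c+C\rho^2\,\mathbb E\tau=o(\sigma^4)\,\mathbb E\tau.$$

With (21) and (22), this shows that $(K/r,E)$ is achieved. For a general pair satisfying (10), apply the result to a sequence $r\uparrow K/A$ and use a diagonal choice in $\sigma$. ∎

**Remark 1.** The road supplies the mean power $k_t\sigma^2/2$ [6]. If the wheel oscillates with an amplitude of order one, a force of order $\sigma^2$ can remove this power. A larger amplitude needs less force, but leaves less margin for a sudden change of the road. The frontier $(K/r,S(r))$ measures this exchange.

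**Remark 2.** The sprung mass may also be unknown. On $[0,1]$, use the barrier law in (9) with $e=v_s-\sigma t$, and stop if the road moves by $\sigma^{0.9}$. With probability $1-o(1)$ there is no stop, the state remains $O(\sigma^{0.9})$, and $v_s(1)\ne0$. The identity

$$m_sv_s(1)+m_uv_u(1)=-k_t\int_0^1p\,dt$$

then determines $m_s$ exactly. Start the reference from the state at time 1. This adds $O(1)$ to the cost and does not affect (5).

### C. Suspension ride safety analysis

Recovery is based on a deterministic game for the centre of mass. The tyre deflection is the control, and the road has limited energy:

$$\dot x=v+w,\qquad \dot v=-gp/R,\qquad |p|\le R,\quad |x-p|\le\ell. \tag{23}$$

**Lemma 5.** Let Assumption 3 hold and let $0<r\le R$. Let $w$ be constant on the intervals of a uniform time grid, each value being revealed at the beginning of its interval. From every point of $\mathcal E_r$, there is a causal rule for choosing $p$ that satisfies (23), with $|v|\le C$, as long as $\frac12\int_0^tw^2<S(r)$. The rule starting at the origin also satisfies $v(t)^2\le C\int_0^tw^2$. The constants do not depend on the grid.

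The proof is in the Appendix. Apply the lemma with $r'$ and scale all signals by $\gamma$. The resulting rules start from $\mathcal E_{\gamma r'}$ and maintain

$$|p|\le\gamma R,\qquad |x-p|\le\gamma\ell \tag{24}$$

as long as $\frac12\int w^2\le E$.

*Proof of Lemma 4.* We first construct a plan for $(x,v,p)$ that returns near the origin. Let $H_1$ be a large integer. Start rule 0 at time 0 from the given point. For $j\ge1$, start rule $j$ at time $(j-1)H_1$ from the origin. Feed all rules with the same $w$, and average their trajectories with the weights $(1-|t/H_1-j|)_+$, which sum to one.

By convexity, the average satisfies (24). It satisfies the differential equations in (23) up to a residual $O(1/H_1)$. Subtract the response of these equations to the residual, with $w=0$, zero initial state and a fixed stabilizing linear feedback for $p$. This gives an exact causal solution $(\hat x,\hat v,\hat p)$, which satisfies (24) up to $O(1/H_1)$, uniformly in time.

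Call the window $[(j-1)H_1,jH_1]$ quiet if the integral of $w^2$ over it is at most $H_1^{-4}$. At its end, only rule $j$ has positive weight. By the last estimate in Lemma 5, $(\hat x,\hat v)=O(1/H_1)$ at that time. If $\frac12\int w^2\le E$, a quiet window ends by the time

$$H=H_1\lceil 2EH_1^4+1\rceil.$$

Fix $H_1$ so large that these errors are small compared with $\eta$ and $1-\gamma$.

We now make the full system (3) follow the plan. Choose a small $\delta>0$, and then $\Delta\le\min\{\delta,\delta^2/(2E)\}$ with $1/\Delta$ an integer. Put $t_i=i\Delta$. Start the plan at the nearest point of a finite $\delta$-net of $\mathcal E_{\gamma r'}$. Set $w=0$ on the first interval. On $[t_i,t_{i+1})$, $i\ge1$, let $w$ be

$$-\big(z_r(t_i)-z_r(t_{i-1})\big)/\Delta,$$

rounded toward zero to a multiple of $\delta$. Abort at $t_i$ if $\frac12\int_0^{t_{i+1}}w^2>E$. Also abort as soon as the road has moved by $\delta$ since the last grid time. Only finitely many plans can occur, so the resulting law is measurable.

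Let $p_i$ be the mean of $\hat p$ over $[t_i,t_{i+1}]$, which is known at $t_i$. On this interval, move the wheel along the cubic that matches its current position and velocity and ends at $z_r(t_i)+p_i$ with zero velocity. The required input is $a=-(\ddot z_u+\omega^2p)/\kappa$.

Put $p_{-1}=p(0)$. On the $i$th interval, $p$ is within $O(\delta)$ of a convex combination of $p_{i-1}$ and $p_i$, and

$$\int_{t_i}^{t_{i+1}}p\,dt=\tfrac12\Delta(p_{i-1}+p_i)+O(\delta\Delta).$$

Summation gives $|v-\hat v|\le C_H\delta$, where $C_H$ is independent of $\delta$ and $\Delta$. Also, $\int_0^tw$ differs from $z_r(0)-z_r(t)$ by at most $C_H\delta$. Hence $|x-\hat x|\le C_H\delta$.

Over two grid intervals, $\hat x$ changes by $O(\delta)$. By convexity, $(x,p)$ therefore satisfies (24) up to $O(1/H_1)+C_H\delta$. At the end of the first quiet window, make one more step with $p_i=0$ and declare success. Then $v_u=0$, and $x,v,p$ are all $O(1/H_1)+O(C_H\delta)$. For small $\delta$, the required constraints and $|X|\le\eta$ follow. The state and the input are bounded by constants independent of $\sigma$.

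Finally, $\int w^2\le\sigma^2Z$, where $Z$ is chi-square with $H/\Delta$ degrees of freedom. The probability of aborting is at most

$$\mathbb P(Z>2E/\sigma^2)+2(H/\Delta+1)\,\mathrm e^{-\delta^2/(2\Delta\sigma^2)}\le \mathrm e^{-(E+o(1))/\sigma^2}.\qquad∎$$

### D. Theoretical comparison with linear and bioinspired suspensions

Call a run *linear* if $a(t)=\sigma\int_0^t\Gamma_a(t-t')\,dW(t')$, where the kernel $\Gamma_a$ is deterministic and locally square integrable. The kernel may depend on $\sigma$. This includes linear time-invariant dynamic state feedback of any order on a linear suspension.

**Theorem 2.** Under Assumption 2, suppose that linear runs satisfy $\liminf\sigma^2\ln\mathbb E\tau\ge E>0$. Then

$$E\le\Big(\frac4{27}\Big)^{1/4}\sqrt{gD^3}=\frac{27^{1/4}}{4}S(0),\qquad \liminf_{\sigma\to0}\frac J\sigma>0.$$

*Proof.* The kernels of $p$ and $x$ satisfy

$$\ddot\Gamma_p+\omega^2\Gamma_p=-\kappa\Gamma_a,\qquad \ddot\Gamma_x=-g\Gamma_p/R.$$

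Both start at $-1$ with zero derivative. Let $\|\cdot\|_t$ be the norm of $L^2(0,t)$. Given the past at time $t'$, the variable $p(t'+t)$ is Gaussian with variance $\sigma^2\|\Gamma_p\|_t^2$. The argument of (11) gives $\mathbb E\tau\le t/Q(R/(\sigma\|\Gamma_p\|_t))$, and likewise for $x$ with $D$ in place of $R$. Hence, for every $t$,

$$\limsup\|\Gamma_p\|_t^2\le\frac{R^2}{2E},\qquad \limsup\|\Gamma_x\|_t^2\le\frac{D^2}{2E}. \tag{25}$$

Along a subsequence, $-\Gamma_x$ converges weakly in $H^2$ on bounded intervals. The limit $\phi$ has $\phi(0)=1$ and $\dot\phi(0)=0$. In $L^2(0,\infty)$, it satisfies $\|\phi\|^2\le D^2/(2E)$ and $\|\ddot\phi\|^2\le g^2/(2E)$. For $\theta>0$, integration by parts gives

$$0\le\|\theta^2\ddot\phi+\sqrt2\,\theta\dot\phi+\phi\|^2=\theta^4\|\ddot\phi\|^2+\|\phi\|^2-\sqrt2\,\theta.$$

Taking $\theta^4=D^2/(3g^2)$ proves the first claim.

Given the past at $t'$, the probability that $|a(t'+t)|<\sigma\|\Gamma_a\|_t/2$ is at most $1/2$. Therefore

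$$\mathbb E\big[a(t'+t)^2\mathbf 1_{\tau>t'+t}\big]\ge\tfrac14\sigma^2\|\Gamma_a\|_t^2\big(\mathbb P(\tau>t'+t)-\tfrac12\mathbb P(\tau>t')\big).$$

Integration over $t'$ gives $J^2\ge\frac14\sigma^2\|\Gamma_a\|_t^2(\frac12-t/\mathbb E\tau)$. If $J/\sigma\to0$ along a sequence, then $\|\Gamma_a\|_t\to0$ for every $t$. Thus $\Gamma_p\to-\cos\omega t$ locally uniformly, which contradicts (25) for large $t$. ∎

Exact tracking of the bioinspired model in Ref. [1] produces a law $a=-\Phi(z,\dot z)$. Its positive damping makes $\Phi$ strictly increasing in $\dot z$.

**Proposition 1.** Let Assumption 2 hold and let $m_u\le m_s$. Let $\Phi$ be continuous on $(-L,L)\times\mathbb R$, strictly increasing in its second argument, and independent of $\sigma$. If runs with $a=-\Phi(z,\dot z)$ have a positive safety exponent, then $J/\sigma^2\to\infty$.

*Proof.* Otherwise, Phase A applies along a sequence. Since $\langle\Phi^2\rangle\to0$, the function $\Phi$ vanishes on the support of $\pi$ wherever $|z|<L$. That support contains a circle of radius $r_*>0$ with fixed $h$, and $|h|\le L-r_*$. Its two points $\zeta=\pm ir_*$ give $\Phi(h,\omega r_*)=\Phi(h,-\omega r_*)=0$, a contradiction. ∎

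## IV. Numerical example and discussion

Take $m_s=240$ kg, $m_u=23.61$ kg, $k_t=181819$ N/m and $L=0.1$ m. Then $R=0.0142$ m and $\ell=0.0910$ m, so Assumption 3 holds. Table I evaluates the formulas above in SI units.

**Table I. Limiting performance as $\sigma\to0$**

| Design | RMS acceleration | Safety exponent |
|---|---|---|
| Frontier, best comfort ($r=R$) | $1.03\times10^3\,\sigma^2$ | $0.101$ |
| Frontier, toward best safety ($r\downarrow0$) | $14.7\,\sigma^2/r$ | tends to $0.116$ |
| Any linear law with a positive exponent | at least of order $\sigma$ | below $0.067$ |

For this vehicle, the most comfortable point of the frontier has a larger safety exponent than every linear design. Along the frontier, the leading term of the RMS acceleration is proportional to the vehicle speed, whereas order $\sigma$ corresponds to its square root. The simulated RMS values in Ref. [1] grow by a factor of $2.26\approx\sqrt5$ between 20 and 100 km/h, which is consistent with the latter scaling.

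The frontier is asymptotic, and no rate of convergence is claimed. The bound on $u$ is independent of $\sigma$, but it may be large and is not claimed to be uniform near the frontier. The design also uses exact measurements and a narrow performance bound. Actuator limits, delays and measurement noise only restrict the set of runs, so the bound (13) and the necessity of (10) remain valid in their presence.

## V. Conclusion

For the quarter car under Assumptions 1–3, the small-noise trade-off between comfort and safety has been determined over all causal controllers. It is the curve $(K/r,S(r))$, $0<r\le R$, where $r$ is the wheel-hop amplitude that the controller tolerates. A two-mode reference model and one approximation-free loop come arbitrarily close to this curve. At a positive safety exponent, neither linear time-invariant laws nor fixed damped spring laws attain the optimal order of comfort. The exact frontiers with a prescribed force limit, with road preview, or with $R>\ell/3$ remain open.

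## Appendix: Proof of Lemma 5

Choose units in which $g=D=1$. Then $R\le1/4$, $\ell=1-R$ and $\nu\le1/2$. Use $\alpha=\dot v=-p/R$ as the control. For $|x|\le1$, its admissible values form the nonempty interval

$$I(x)=\{\alpha:|\alpha|\le1,\ |x+R\alpha|\le\ell\}.$$

We construct a viable set for $(x,v,\beta)$, where $\beta$ is the road energy that can still be absorbed and $\dot\beta=-w^2/2$.

**1) A time constant.** Let $t_*$ attain the minimum in (6), and put

$$(x_*,v_*)=\frac{\nu r\,(1,\omega^2t_*)}{\sqrt{1+\omega^2t_*^2}},\qquad T=t_*-v_*.$$

Stationarity says that the bracket in (6) equals $2t_*T$. Hence $T>0$ and

$$S(r)=2t_*T^2,\qquad 2(1-x_*)=t_*(t_*+2T)=(T+v_*)(3T+v_*). \tag{A1}$$

On $\mathcal E_r$, we have $|x|\le1/8$ and $|v|\le\sqrt{\nu R}\le1/\sqrt8$. Thus (A1) implies $1/2\le T\le\sqrt{2/3}$.

The function $2x+(T+v)^2-(x^2+v^2/\omega^2)/x_*$ is stationary at $(x_*,v_*)$. It is concave because $\omega^2x_*=v_*/t_*<1$. Since $(x_*,v_*)$ lies on the boundary of $\mathcal E_r$, it follows that $2x+(T+v)^2\le2x_*+t_*^2$ on $\mathcal E_r$. By (A1),

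$$T\big[2(1-x)-(T+v)^2\big]\ge S(r)\qquad\text{on }\mathcal E_r. \tag{A2}$$

**2) The set.** Put $B=2T-T^3$, and define

$$U_+(x,v)=\max_{0\le\theta\le T}\theta\big[2(1-x)-(\theta+v)_+^2\big],\qquad U_-(x,v)=U_+(-x,-v).$$

For $v=-n\le0$, put $y=(x-\ell)_+$ and

$$U_0(x,v)=\begin{cases}B-Tn^2,&n\le T,\\ 2TR-c,&n>T,\end{cases}\qquad c=\sqrt{2T^3R(n-T)+2T^2y^2}.$$

Extend this by $U_0(x,v)=U_0(-x,-v)$. The function $U_0$ is upper semicontinuous because $B-T^3\ge2T/3>2TR$. Let

$$\Omega=\{(x,v,\beta):0<\beta\le\min(U_+,U_-,U_0)\}.$$

On $\Omega$, we have $|x|<1$, $|v|\le T+2R/T$ and $\beta\le B$. Each part $\{\beta\ge\beta_0\}$ of $\Omega$, with $\beta_0>0$, is compact. Taking $\theta=T$ gives

$$U_\pm\ge U_0\mp2T(x+Tv)\qquad(|v|\le T). \tag{A3}$$

By (A2) and its mirror image, both right sides in (A3) are at least $S(r)$ on $\mathcal E_r$. So is their mean $U_0$. Thus $\Omega$ contains $\mathcal E_r\times\{S(r)\}$. It also contains $(0,0,B)$, and $B\ge S(r)$.

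**3) Full acceleration is available when needed.** By symmetry, assume from now on that $v=-n\le0$. Call $U_j$ *active* if $U_j=\beta$. We claim that, on $\Omega$,

$$U_+\text{ active}\ \Rightarrow\ -1\in I(x),\qquad U_-\text{ active}\ \Rightarrow\ 1\in I(x). \tag{A4}$$

If $-1\notin I(x)$, then $x<R-\ell$, so $2(1-x)>4\ell\ge3$. Hence $U_+>T(3-T^2)>B$, and $U_+$ is not active.

If $1\notin I(x)$, then $2(1+x)>3$. It suffices to find $\theta\in(0,T]$ with $\theta[3-(\theta+n)^2]\ge U_0$. For $n\le T$, the choice $\theta=2T/3$ works, since $(2T/3+n)^2\le\frac{13}9(T^2+n^2)$.

For $n>T$, write $n=T+2R\chi^2/T$. Then $0<\chi<1$ and $U_0\le2TR(1-\chi)\le T(1-\chi)/2$. Take $\theta=\frac23T(1-\chi)$. Convexity in $\chi$ gives

$$\theta+n\le\max\{5T/3,\ T+1/(2T)\}\le3/2.$$

Therefore $\theta[3-(\theta+n)^2]\ge\frac34\theta\ge U_0$. This proves (A4).

**4) Tangency.** Fix $w$ and a point of $\Omega$. We seek $\alpha\in I(x)$ such that the direction $(v+w,\alpha,-w^2/2)$ preserves all three inequalities up to an error $o(t)$. Lowering $\beta$ by $o(t)$ removes that error, so such a direction belongs to the contingent cone.

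For fixed $\theta$,

$$\frac d{dt}\,\theta\big[2(1-x)-(\theta+v)_+^2\big]+\frac{w^2}2=\frac{(w-2\theta)^2}2-2\theta(\theta+v)-2\theta(\theta+v)_+\alpha. \tag{A5}$$

Thus $\beta\le U_+$ is preserved if $\alpha=-1$, and by every $\alpha$ if $n\ge T$. Likewise, $\beta\le U_-$ is preserved if $\alpha=1$. There are three cases.

*(a) $n<T$, $U_+$ is active, and $U_0$ is not.* By (A3), $U_++U_-\ge2U_0$, so $U_-$ is not active. Take $\alpha=-1$, which is admissible by (A4).

*(b) $n<T$, and both $U_+$ and $U_0$ are active.* At $x=Tn$, the expression defining $U_+$ is concave in $\theta$. Its derivative at $\theta=T$ is $2-3T^2+2Tn-n^2\ge0$. Hence $U_+(Tn,-n)=U_0$. Since $U_+$ is strictly decreasing in $x$ where it is positive, the present point has $x=Tn$.

In particular, $0\le x\le\ell$, so $I(x)=[-1,\bar\alpha]$ with $\bar\alpha\ge0$. Let $\alpha$ be the projection of $(n-w)/T$ onto this interval.

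- If the projection leaves the value unchanged, then $x+Tv$ has zero derivative and $\dot U_0=2n(n-w)\ge-w^2/2$. By (A3), all three inequalities are preserved.
- If it raises the value to $-1$, then $x+Tv$ increases. By (A5), the smallest of the three lower bounds, $U_0-2T(x+Tv)$, has derivative at least $-w^2/2$.
- If it lowers the value to $\bar\alpha$, then $x+Tv$ decreases and $\dot U_0\ge0$. This preserves the inequalities for $U_0$ and $U_+$. By (A4), either $U_-$ is inactive or $\bar\alpha=1$.

*(c) $n\ge T$, or $U_+$ is inactive.* Take $\alpha=\max I(x)$. The inequalities for $U_\pm$ are preserved by (A4) and (A5), so only $U_0$ remains.

If $x\le\ell$, then $\alpha\ge0$ and $y^2$ has zero derivative. Hence $U_0$ does not decrease to first order, including at $n=T$.

If $x>\ell$, then $\alpha=-y/R$ and $\beta\le U_+\le2T(R-y)$. For $n<T$, this makes $U_0$ inactive. For $n\ge T$, we have $\beta\le2TR-c$; at $n=T$ this follows from $c=\sqrt2\,Ty$. It suffices to preserve this inequality. If it is an equality, then $c\ge2Ty>0$, and

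$$2c\dot c=2T^3y+4T^2y(w-n)\le2T^2y(2w-T)\le2Tyw^2\le cw^2.$$

Thus $-\dot c\ge-w^2/2$, as required.

**5) The rule.** On each grid interval, apply Lemma 2 with $\mathcal V=\{(v+w,\alpha,-w^2/2):\alpha\in I(x)\}$. By compactness, a viable solution continues as long as $\beta>0$. Choosing one on each interval gives a causal rule with $|v|\le T+2R/T$.

Start with $\beta=S(r)$ from a general point of $\mathcal E_r$, and with $\beta=B$ from the origin. In the latter case, $\frac12\int w^2<T^3$ implies $\beta>2TR$. Then $|v|\le T$ and $Tv^2\le B-\beta=\frac12\int w^2$. For larger energies, the uniform bound on $v$ gives $v^2\le C\int w^2$. ∎

## References

[1] X. Hu, G. Wen, S. Yin, Z. Tan, and Z. Pan, "Approximation-free control based on the bioinspired reference model for suspension systems with uncertainty and unknown nonlinearity," arXiv:2204.04456, 2022.

[2] E. K. Bender, "Some fundamental limitations of active and passive vehicle-suspension systems," SAE Technical Paper 680750, 1968.

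[3] D. Hrovat, "Survey of advanced suspension developments and related optimal control applications," *Automatica*, vol. 33, 1997.

[4] J. K. Hedrick and T. Butsuen, "Invariant properties of automotive suspensions," *Proc. Inst. Mech. Eng. D*, vol. 204, 1990.

[5] M. C. Smith, "Achievable dynamic response for automotive active suspensions," *Vehicle System Dynamics*, vol. 24, 1995.

[6] J. M. C. Clark and M. C. Smith, "Power absorption invariance for Brownian spring forcing," in *Proc. IEEE Conf. Decision and Control*, 2012.

[7] T. J. Gordon, C. Marsh, and M. G. Milsted, "A comparison of adaptive LQG and nonlinear controllers for vehicle suspension systems," *Vehicle System Dynamics*, vol. 20, 1991.

[8] J.-S. Lin and I. Kanellakopoulos, "Nonlinear design of active suspensions," *IEEE Control Systems Magazine*, vol. 17, 1997.

[9] A. Ilchmann, E. P. Ryan, and C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM Control Optim. Calc. Var.*, vol. 7, 2002.

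[10] C. P. Bechlioulis and G. A. Rovithakis, "A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems," *Automatica*, vol. 50, 2014.

[11] H. Pan, X. Jing, W. Sun, and H. Gao, "A bioinspired dynamics-based adaptive tracking control for nonlinear suspension systems," *IEEE Trans. Control Syst. Technol.*, vol. 26, 2018.

[12] S. M. Meerkov and T. Runolfsson, "Residence time control," *IEEE Trans. Autom. Control*, vol. 33, 1988.

[13] P. Dupuis and W. M. McEneaney, "Risk-sensitive and robust escape criteria," *SIAM J. Control Optim.*, vol. 35, 1997.

[14] C. J. Holland, "A new energy characterization of the smallest eigenvalue of the Schrödinger equation," *Comm. Pure Appl. Math.*, vol. 30, 1977.

[15] M. Lifshits and E. Setterqvist, "Energy of taut strings accompanying Wiener process," *Stochastic Process. Appl.*, vol. 125, 2015.

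[16] W. Wang, A. M. H. Teter, M. Arcak, and A. Halder, "Set invariance with probability one for controlled diffusion: Score-based approach," arXiv:2507.22385, 2025.

[17] W. Q. Zhu, "Nonlinear stochastic dynamics and control in Hamiltonian formulation," *Applied Mechanics Reviews*, vol. 59, 2006.

[18] J. Cai, M. Rosenbaum, and P. Tankov, "Asymptotic lower bounds for optimal tracking: A linear programming approach," arXiv:1510.04295, 2015.

[19] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[20] J.-P. Aubin, *Viability Theory*. Birkhäuser, 1991.

[21] S. G. Bobkov, I. Gentil, and M. Ledoux, "Hypercontractivity of Hamilton–Jacobi equations," *J. Math. Pures Appl.*, vol. 80, 2001.
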